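\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Tangency Conditions for Stochastic\\ Hamilton--Jacobi--Bellman Equations with Jumps}
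\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study viscosity solutions of backward stochastic Hamilton--Jacobi--Bellman equations with a finite L\'evy measure and a Lipschitz recursive cost. Test fields have bounded characteristics, and tangency is taken under a closed convex set $\Theta$ of Girsanov kernels with dominated jump components. For a deterministic generator $f(y,z,K)$, nondecreasing in $K$, the value function is a solution and the greatest subsolution for all data if and only if $\Theta$ is bounded and contains the slopes of $f$ in $(z,K)$. For bounded $\Theta$ we characterize all subsolutions through an inf-convolution of $f$. For unbounded $\Theta$, every equation has infinitely many continuous solutions. We also give counterexamples to the existence and uniqueness theorems of Liang and Meng, who use the linear expectation. Under their definition, even the equation with zero data has nonzero bounded continuous solutions.
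\end{abstract}

\section{Introduction}

When the coefficients of a control problem are random, its value function is a random field, and dynamic programming leads to the backward stochastic Hamilton--Jacobi--Bellman (BSHJB) equation of Peng \cite{Peng}. A viscosity theory for this equation must specify what it means for a semimartingale test field to touch an adapted field.

Three answers are in use. Qiu \cite{Qiu18} defined tangency by optimal stopping under the linear expectation, for additive costs. Ekren, Keller, Touzi, and Zhang \cite{EKTZ} used a sublinear expectation, generated by bounded changes of drift, for path-dependent equations. Nonlinear expectations also appear in \cite{RTZ}, with jumps in \cite{Keller}, and with random coefficients in \cite{QZ,BLL}. Most recently, Qiu \cite{Qiu26} used almost sure tangency to prove uniqueness for additive costs and random, controlled, degenerate diffusions in a Brownian filtration.

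Liang and Meng \cite{LM} combine the linear expectation with jumps, a recursive cost, and test fields whose characteristics are bounded on $[0,T]$. They state that the value function $V$ is a viscosity solution \cite[Theorem 5.7]{LM}, and that the solution is unique when the diffusion coefficient is deterministic \cite[Theorem 5.14]{LM}. This combination meets an obstruction. Adding a martingale to a test field does not affect linear tangency, but it changes the arguments of the generator. For example, take the generator $f=z_1$ and terminal cost zero, so that $V=0$. The bounded martingale $-e^{t/2}\sin W^1_t$ touches $V$ from above at time zero. Its residual in the equation is $e^{t/2}\cos W^1_t$, which tends to $1$ as $t\downarrow0$. Hence $V$ is not a subsolution.

This raises the question of exactly which tangency conditions work. The papers above fix one condition and prove that it suffices. To our knowledge, no necessary condition has been given, nor a description of what is being solved when the condition is wrong. We consider tangency under a closed convex set $\Theta$ of Girsanov kernels whose jump components are dominated in $L^2$. The linear expectation is the case $\Theta=\{0\}$. The L\'evy measure is finite, the coefficients satisfy the Lipschitz and monotonicity conditions of Assumption \ref{ass}, and solutions may jump only when the noise does. There are three main results.

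First, for bounded $\Theta$ we characterize all subsolutions (Theorem \ref{thm:char}). They are governed by the inf-convolution $f_\Theta$ of $f$ with the support function of $\Theta$. If $f_\Theta$ is bounded at the origin, the greatest subsolution is the value function for $f_\Theta$. If $f_\Theta=-\infty$, there is no subsolution for any dynamics or terminal cost.

Second, we find the exact admissible range (Theorem \ref{thm:main}). For a deterministic generator $f(y,z,K)$, the value function is a solution and the greatest subsolution for all data if and only if $\Theta$ is bounded and contains the slopes of $f$. The same condition is equivalent to existence and uniqueness for all uncontrolled equations. Above this range the definition loses all information. For unbounded $\Theta$, and for almost sure tangency, every admissible field with the right terminal value is a limit of solutions (Theorem \ref{thm:flex}). In particular, the tangency of \cite{Qiu26} cannot be combined with test fields of bounded characteristics.

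Third, our positive results allow a test field to start at the time of contact, and this cannot be dispensed with. If its characteristics must be bounded from time zero, as in \cite{LM}, then uniqueness under the linear expectation fails for every additive cost (Theorem \ref{thm:cantor}). The additional solutions differ from $V$ by a bounded continuous process, whose drift is carried by a Cantor set of times at which no test field can reach the solution. Theorems \ref{thm:lower} and \ref{thm:cantor} disprove \cite[Theorems 5.7 and 5.14]{LM} as stated; see Remarks \ref{rem:ex} and \ref{rem:un}.

Several tools are borrowed. Producing contact points by optimal stopping, and passing from subsolutions to nonlinear submartingales, follow \cite{EKTZ,RTZ}. Comparison fields built along controlled trajectories are used in \cite{Qiu26}. The critical role of the ratio $1/4$ for Brownian motion with a Cantor drift was found in \cite{ABPR}. We do not prove that supersolutions dominate $V$ when the control set has more than one point.

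Section 2 fixes the setting, and Section 3 collects preliminary facts. Section 4 defines viscosity solutions. Section 5 treats bounded kernel sets and proves the lower bound on $\Theta$. Section 6 contains the two non-uniqueness constructions and the resulting criterion. The Appendix proves a lemma on Brownian motion.

\section{Preliminaries and Notation}

\subsection{Probability Space and Driving Processes}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $\mu$ be an independent Poisson measure on $(0,T]\times E$ with intensity $dt\,\nu(de)$, where $E$ is standard Borel and $\nu(E)<\infty$. The filtration $(\F_t)$ is the augmented natural one, $\tilde\mu$ is the compensated measure, and $\E_\tau$, $\PP_\tau$ denote conditioning on $\F_\tau$. Stopping times take values in $[0,T]$. The times of the atoms of $\mu$ are called \emph{Poisson times}.

Put $\HH=\R^d\times L^2(\nu)$, with scalar product $(\cdot,\cdot)$. For a predictable $\HH$-valued process $m=(z,K)$, write
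\[
m_t\cdot dN_t=z_t\cdot dW_t+\int_EK_t(e)\,\tilde\mu(dt,de).
\]
The space $\mathcal H^2$ consists of those $m$ with $\E\int_0^T\|m_t\|^2dt<\infty$, and $\mathcal S^2$ of the adapted c\`adl\`ag processes with square-integrable supremum.

Fix $p\ge2$ and let $\jb x=(1+|x|^2)^{1/2}$. We denote by $\cQ$ the class of adapted fields $w(t,x)$ such that $|w|\le C\jb x^p$ for a constant $C$, and $t\mapsto w(t,\cdot)\in C(\R^n)$ is c\`adl\`ag for locally uniform convergence and continuous outside the Poisson times.

\subsection{The State Equation and the Recursive Cost}

Controls are predictable processes with values in a nonempty compact subset $U$ of a Euclidean space. Given a stopping time $\tau$, a state $\xi\in L^{2p}(\F_\tau)$, and a control $u$, consider
\begin{align*}
dX_t&=b(t,X_t,u_t)dt+\sigma(t,X_t,u_t)dW_t+\int_Eg(t,e,X_{t-},u_t)\tilde\mu(dt,de),&X_\tau&=\xi,\\
dY_t&=-f(t,X_t,u_t,Y_t,m_t)dt+m_t\cdot dN_t,&Y_{\tau'}&=\eta .
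\end{align*}
Set $G^u_{\tau,\tau'}[\eta]=Y_\tau$ and $V(\tau,\xi)=\essinf_uG^u_{\tau,T}[h(X_T)]$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The coefficients $b,\sigma,g,f$ are predictable and $h$ is $\F_T$-measurable. There are $L>0$, $\rho\in L^{2p}(\nu)$, and $0\le\bar l\in L^2(\nu)$ with the following properties.
\begin{enumerate}
\item[(i)] $b$ and $\sigma$ are $L$-Lipschitz in $(x,u)$ and bounded by $L$ at $x=0$. The same holds for $g(t,e,\cdot)$ with $\rho(e)$ in place of $L$.
\item[(ii)] $|f(t,0,u,0,0)|+|h(0)|\le L$, and $f$ is $L$-Lipschitz in $y$ and in $m$. Replacing $(x,u)$ by $(x',u')$ changes $f$ and $h$ by at most $L(\jb x+\jb{x'})^{p-1}(|x-x'|+|u-u'|)$.
\item[(iii)] $f(t,x,u,y,(z,K))-f(t,x,u,y,(z,K'))\le\int_E(K-K')^+\bar l\,d\nu$.
\end{enumerate}
\end{assumption}

This covers the generators of \cite{LM}, which are nondecreasing in $\int Kl\,d\nu$, provided that the bound on their weight $l\ge0$ is square integrable.

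\subsection{Kernel Sets}

A \emph{kernel set} is a nonempty closed convex set $\Theta\subset\HH$ whose elements $(a,c)$ satisfy $-1\le c\le\bar c$ for some fixed $\bar c\in L^2(\nu)$. Its support function is $s_\Theta(m)=\sup_{\theta\in\Theta}(\theta,m)$. A \emph{$\Theta$-kernel} is a bounded predictable $\Theta$-valued process $\theta$. For such a process, let $d\Gamma_t=\Gamma_{t-}\theta_t\cdot dN_t$ with $\Gamma_\tau=1$, and put $\E^\theta_\tau\eta=\E_\tau[\Gamma_T\eta]$. For $m\in\mathcal H^2$ and constant $\kappa$, It\^o's formula gives
\begin{equation}\label{girs}
\E^\theta_\tau\int_\tau^{\tau'}m_t\cdot dN_t=\E^\theta_\tau\int_\tau^{\tau'}(\theta_t,m_t)dt,
\qquad
\E_\tau\Gamma_{\tau'}^2\le e^\kappa\ \text{ if }\int_\tau^{\tau'}\|\theta_t\|^2dt\le\kappa .
\end{equation}
If $\Theta$ is bounded, let $\vartheta(m)$ be the element of least norm in $\Theta$ with $(\vartheta(m),m)=s_\Theta(m)$. The map $\vartheta$ is Borel, since $\vartheta(m)$ is the limit of the projections of $jm$ onto $\Theta$ as $j\to\infty$.

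Consider the supremum of $\lambda^{-1}[f(t,x,u,y,m'+\lambda m)-f(t,x,u,y,m')]$ over $\lambda>0$ and all $(\omega,t,x,u,y,m')$. It is a Lipschitz sublinear function of $m$, hence the support function of a bounded closed convex set $\Theta_f$, which we call the \emph{slope set} of $f$. By Assumption \ref{ass}(iii), $\Theta_f$ is a kernel set. For smooth $f$ it is the closed convex hull of the gradients in $m$. By construction, $\Theta_f\subset\Theta$ if and only if
\begin{equation}\label{dom}
f(t,x,u,y,m)-f(t,x,u,y,m')\le s_\Theta(m-m')\quad\text{for all arguments.}
\end{equation}
For bounded $\Theta$, define the \emph{relaxed generator}
\begin{equation}\label{relax}
f_\Theta(t,x,u,y,m)=\inf_{m'\in\HH}\{f(t,x,u,y,m')+s_\Theta(m-m')\}.
\end{equation}
Any countable dense set of $m'$ gives the same infimum. We have $f_\Theta\le f$, with equality everywhere exactly when \eqref{dom} holds. Since $f_\Theta$ is an infimum of translates of $f$, for each $(t,\omega)$ it is either identically $-\infty$ or has all the Lipschitz and monotonicity properties of $f$.

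\section{Preliminary Estimates and Dynamic Programming Principle}

We use the standard $L^2$ estimates and the comparison theorem for backward equations (BSDEs) with jumps \cite{BBP,QS}, together with the forward estimates
\begin{equation}\label{fwd}
\E_\tau\sup_{t\ge\tau}\jb{X_t}^{2p}\le C\jb\xi^{2p},\qquad
\E_\tau\sup_{\tau\le t\le\tau+\ell}|X_t-\xi|^q\le C\ell\jb\xi^q\quad(2\le q\le2p).
\end{equation}
We also need two published results. Let $\phi(t,y,m)$ be either $f(t,X_t,u_t,y,m)$, or $s_\Theta(m)$ with $\Theta$ bounded. Let $\mathcal E^\phi_{\tau_1,\tau_2}$ be the backward semigroup of the BSDE with driver $\phi$. Both drivers satisfy the comparison hypothesis of \cite{QS}, with jump kernels given by $\bar l\one_{\{K>K'\}}$ and by $\vartheta$, respectively.

\begin{lemma}\label{lem:tools}
Let $\Xi\in\mathcal S^2$.
\begin{enumerate}
\item[(i)] {\rm\cite{HO}} If $\Xi$ jumps only at Poisson times, there are $Y\in\mathcal S^2$, $m\in\mathcal H^2$, and a continuous nondecreasing $A\in\mathcal S^2$ such that
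\[
dY=-\phi(t,Y,m)dt-dA+m\cdot dN,\qquad Y\ge\Xi,\qquad Y_T=\Xi_T,\qquad (Y-\Xi)\,dA=0 .
\]
\item[(ii)] {\rm\cite{DQS,GIOOQ}} The inequality $\Xi_{\tau_1}\le\mathcal E^\phi_{\tau_1,\tau_2}[\Xi_{\tau_2}]$ holds for all stopping times $\tau_1\le\tau_2$ if and only if $d\Xi=-\phi(t,\Xi,m)dt+dA+m\cdot dN$ with $m\in\mathcal H^2$ and $A\in\mathcal S^2$ predictable and nondecreasing.
\end{enumerate}
\end{lemma}

Both statements apply on stochastic intervals as well.

\begin{lemma}\label{lem:V}
The family $V(\tau,\xi)$ is obtained by evaluating a field $V\in\cQ$. This field satisfies $|V(t,x)-V(t,x')|\le C(\jb x+\jb{x'})^{p-1}|x-x'|$, and
\begin{equation}\label{dpp}
V(\tau,\xi)=\essinf_uG^u_{\tau,\tau'}[V(\tau',X_{\tau'})]\qquad(\tau\le\tau').
\end{equation}
\end{lemma}

\begin{proof}
The growth and Lipschitz bounds hold for the costs, uniformly in $u$, and hence for the family $V(\tau,\xi)$. The identity \eqref{dpp} is proved as in \cite[Theorem 3.6]{LM}. Comparison gives ``$\ge$''. By pasting controls, the costs from $(\tau',X_{\tau'})$ are directed downward, so a sequence of them decreases to $V(\tau',X_{\tau'})$. Stability then gives ``$\le$''.

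To construct the field, take a uniform grid of mesh $\ell$. Let $t^+$ be the first grid point strictly after $t$, with $T^+=T$. For rational $x$, let $V^\ell(t,x)$ be the c\`adl\`ag version of $\E_tV(t^+,x)$. Apply \eqref{dpp} with $\tau'=\tau^+$. By the Cauchy--Schwarz inequality, the generator contributes at most $C\sqrt\ell\jb x^p$. By \eqref{fwd}, so does replacing $X_{\tau^+}$ by $x$. Thus, for every $\tau$,
\[
|V(\tau,x)-V^\ell(\tau,x)|\le C\sqrt\ell\jb x^p .
\]
By right-continuity, $V^\ell(\cdot,x)$ converges uniformly as $\ell\to0$, and the limit agrees with $V(\tau,x)$ at every stopping time. Outside the Poisson times, $V^\ell$ jumps only at grid points, and by at most $C\sqrt\ell\jb x^p$. The limit therefore jumps only at Poisson times. The Lipschitz bound extends these conclusions to all $x$, locally uniformly, and to random states.
\end{proof}

\section{The Stochastic HJB Equation and Its Viscosity Solutions}

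\subsection{The Space of Test Fields}

A \emph{test field starting at $\tau$} is an adapted field on $[\tau,T]\times\R^n$ of the form
\[
d\varphi(t,x)=-\alpha(t,x)dt+\beta(t,x)\cdot dW_t+\int_E\gamma(t,e,x)\tilde\mu(dt,de).
\]
Here $\alpha,\beta,\gamma$ are predictable, the four fields are $C^3$ in $x$, and their derivatives of order $j=0,\dots,3$ are bounded by $C\jb x^{p-j}$ for a constant $C$. A test field is \emph{global} if it starts at time zero. Global test fields belong to the class $\mathcal T^p$ of \cite[Definition 5.1]{LM}.

With the coefficients evaluated at $(t,x,u)$, put
\begin{align*}
\cA^u\varphi&=-\alpha+b\cdot D\varphi+\tfrac12\Tr(\sigma\sigma^\top D^2\varphi)+\Tr(\sigma^\top D\beta)\\
&\quad+\int_E\big[(\varphi+\gamma)(x+g)-(\varphi+\gamma)(x)-g\cdot D\varphi\big]d\nu,\\
\cM^u\varphi&=\big(\beta+\sigma^\top D\varphi,\ (\varphi+\gamma)(x+g)-\varphi(x)\big)\in\HH,
\end{align*}
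where $\varphi$ is evaluated at $t-$. The It\^o--Wentzell formula \cite{Kunita}, applied between Poisson times, gives
\begin{equation}\label{IW}
d\varphi(t,X_t)=\cA^{u_t}\varphi(t,X_{t-})dt+\cM^{u_t}\varphi(t,X_{t-})\cdot dN_t .
\end{equation}
Define the residuals
\[
R^{\varphi,u}=-\cA^u\varphi-f(t,x,u,\varphi,\cM^u\varphi),\qquad R^\varphi=\sup_{u\in U}R^{\varphi,u}.
\]
Then $R^\varphi$ is the quantity $\alpha-F^\varphi$ of \cite{LM}, and the BSHJB equation reads
\begin{equation}\label{hjb}
R^w=0,\qquad w(T,\cdot)=h .
\end{equation}
The quantities $\cA^u\varphi$, $\cM^u\varphi$, and $R^{\varphi,u}$ are continuous in $u$. They are bounded by $C\jb x^p$ and locally Lipschitz in $x$, uniformly in $(t,\omega,u)$.

\subsection{Tangency and Viscosity Solutions}

Let $\varphi$ be a test field defined on $[\tau,T]$. Let $\xi$ be bounded and $\F_\tau$-measurable, and let $\Omega_0\in\F_\tau$ have positive probability.

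\begin{definition}\label{def:touch}
The field $\varphi$ \emph{touches $w$ from above} at $(\tau,\xi)$ on $\Omega_0$ if there is a stopping time $\hat\tau\ge\tau$ such that, on $\Omega_0$, we have $\hat\tau>\tau$, $(\varphi-w)(\tau,\xi)=0$, and
\[
\E^\theta_\tau\Big[\inf_{x\in\R^n}(\varphi-w)(\tau'\wedge\hat\tau,x)\Big]\ge0
\]
for all stopping times $\tau'\ge\tau$ and all $\Theta$-kernels $\theta$. It \emph{touches from below} if $-\varphi$ touches $-w$ from above.
\end{definition}

Touching is preserved when $\Omega_0$, $\hat\tau$, or $\Theta$ is made smaller. For $\Theta=\{0\}$ it is the tangency of \cite[Definition 5.2]{LM}. \emph{Almost sure tangency} replaces the displayed condition by $\varphi\ge w$ on $[\tau,\hat\tau]\times\R^n$. It implies touching for every $\Theta$.

\begin{definition}\label{def:sol}
A field $w\in\cQ$ is a \emph{$\Theta$-subsolution} of \eqref{hjb} if $w(T,\cdot)\le h$ and the following never occurs: a test field $\varphi$ touches $w$ from above at some $(\tau,\xi)$ on some $\Omega_0$, and for some $\delta>0$,
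\begin{equation}\label{viol}
\tau+\delta\le T\quad\text{and}\quad\E_\tau R^\varphi(\tau+s,\xi)\ge\delta\quad\text{on }\Omega_0,\text{ for a.e. }s\in(0,\delta).
\end{equation}
A \emph{$\Theta$-supersolution} is defined with $w(T,\cdot)\ge h$, touching from below, and $-R^\varphi$ in \eqref{viol}. A \emph{$\Theta$-solution} is both.
\end{definition}

\begin{remark}
This is the form of the viscosity inequality given in \cite[Proposition 5.5]{LM}. Apart from the parameter $\Theta$, there are three changes. Our test fields have a few more derivatives, so that $R^\varphi$ is continuous in $x$ uniformly in time. They may start at $\tau$, which Theorem \ref{thm:cantor} shows to be necessary. Finally, solutions jump only at Poisson times; otherwise $\one_{\{t<T\}}$ would solve the equation with zero data. The counterexamples in Remarks \ref{rem:ex} and \ref{rem:un} do not depend on these changes.
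\end{remark}

\begin{lemma}\label{lem:short}
Let $\Theta$ be bounded and put $\tau_\ell=\hat\tau\wedge(\tau+\ell)$. Let $X$ start from $(\tau,\xi)$ under the control $u$. On $\{\tau+\ell\le T\}$,
\[
\Big|\E^\theta_\tau\int_\tau^{\tau_\ell}R^{\varphi,u_t}(t,X_t)dt-\E_\tau\int_\tau^{\tau+\ell}R^{\varphi,u_t}(t,\xi)dt\Big|
\le C\ell\big(\sqrt\ell+\PP_\tau(\hat\tau<\tau+\ell)\big),
\]
with $C$ independent of $u$ and of the $\Theta$-kernel $\theta$.
\end{lemma}

\begin{proof}
We have $|R^{\varphi,u}(t,x)-R^{\varphi,u}(t,\xi)|\le C(|x-\xi|+|x-\xi|^p)$. By \eqref{girs} and \eqref{fwd}, replacing $X_t$ by $\xi$ costs $C\ell^{3/2}$. The integrand is then bounded. Since $\E_\tau|\Gamma_{\tau+\ell}-1|^2\le C\ell$, replacing $\E^\theta_\tau$ by $\E_\tau$ costs $C\ell^{3/2}$. Replacing $\tau_\ell$ by $\tau+\ell$ gives the last term.
\end{proof}

\section{Bounded Kernel Sets and Existence}

\subsection{Characterization of Subsolutions}

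\begin{theorem}\label{thm:char}
Let $\Theta$ be a bounded kernel set, and let $w\in\cQ$ satisfy $w(T,\cdot)\le h$. Then $w$ is a $\Theta$-subsolution if and only if, for every control $u$, stopping time $\tau$, and bounded initial state $\xi$, the process $\hat w_t=w(t,X_t)$ satisfies
\begin{equation}\label{char}
d\hat w_t=d\Lambda_t+m_t\cdot dN_t,\qquad d\Lambda_t\ge-f_\Theta(t,X_t,u_t,\hat w_t,m_t)\,dt\quad\text{on }[\tau,T],
\end{equation}
where $m\in\mathcal H^2$ and $\Lambda$ is predictable with square-integrable total variation.
\end{theorem}

\begin{proof}
\textbf{Part I: Necessity.} Fix $m'\in\HH$ with bounded jump component, and set
\[
\Xi_t=\hat w_t+\int_\tau^tf(s,X_s,u_s,\hat w_s,m')ds-\int_\tau^tm'\cdot dN_s .
\]
Write $\mathcal E$ for the backward semigroup with driver $s_\Theta$. We first prove that
\begin{equation}\label{subm}
\Xi_{\tau_1}\le\mathcal E_{\tau_1,\tau_2}[\Xi_{\tau_2}]\qquad(\tau\le\tau_1\le\tau_2).
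\end{equation}
Let $r>\|\xi\|_\infty$ and $\varsigma=\inf\{t\ge\tau:|X_t|\ge r\}\wedge T$. Since $\Xi\in\mathcal S^2$ and $r$ is arbitrary, we may assume that $\tau_2\le\varsigma$. Fix $\delta>0$.

\medskip\noindent\textbf{Step 1: A penalty along the trajectory.}
Let $\pi$ be the projection onto the ball of radius $r'>r$, and put
\[
\tilde X_t=\pi(X_{t\wedge\varsigma}),\qquad\chi(v)=\jb v^p-1,\qquad k_t=\eps^{-1}e^{\lambda(T-t)},\qquad P(t,x)=k_t\chi(x-\tilde X_t).
\]
The process $\tilde X$ is bounded and has bounded characteristics, so $P$ is a test field starting at $\tau$.

For $t\in(\tau,\varsigma]$, put $v=x-X_{t-}$. Let $\Delta b,\Delta\sigma,\Delta g$ be the differences between the coefficients at $(x,u_t)$ and at $(X_{t-},u_t)$. Let $\varrho(e)=(\mathrm{id}-\pi)(X_{t-}+g(t,e,X_{t-},u_t))$ and $J=\chi(v+\Delta g+\varrho)-\chi(v)$. Direct computation gives
\begin{align*}
\cA^{u_t}P&=-\lambda P+k_t\Big\{D\chi(v)\cdot\Big(\Delta b-\int\Delta g\,d\nu\Big)+\tfrac12\Tr\big(\Delta\sigma\Delta\sigma^\top D^2\chi(v)\big)+\int J\,d\nu\Big\},\\
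\cM^{u_t}P&=k_t\big(\Delta\sigma^\top D\chi(v),\,J\big).
\end{align*}
The function $\chi(v)$ is comparable to $|v|^2+|v|^p$, and $|v||D\chi|+|v|^2|D^2\chi|\le C\chi$. Moreover,
\[
|J|\le C(1+\rho)^p\chi(v)+C\chi(\varrho),\qquad|\varrho|\le C_r(1+\rho)\one_{\{C_r(1+\rho)>r'\}}.
\]
Since $\rho\in L^{2p}(\nu)$, we have $\|\chi(\varrho)\|_{L^2(\nu)}\to0$ uniformly in $(t,\omega)$ as $r'\to\infty$.

Replacing $X_{t-}$ by $x$ changes $f$ by at most $C_r(|v|+|v|^p)\le\delta/8+C_{r,\delta}\chi(v)$. This is at most $\delta/8+P$ for small $\eps$. We choose $\lambda$ large, independently of $\eps$ and $r'$, then $\eps$ small, and then $r'\ge1/\eps$ large, so that
\begin{equation}\label{pen}
\cA^{u_t}P+L\|\cM^{u_t}P\|+(L+1)P\le\delta/8\qquad\text{on }(\tau,\varsigma]\times\R^n .
\end{equation}

Put $S_t=\max_x(w-P)(t,x)$. Since $|w(t,x)|\le C(\jb{\tilde X_t}^p+\chi(x-\tilde X_t))$, for small $\eps$ the maximum is attained, and every maximizer satisfies $\chi(x-\tilde X_t)\le C\eps\jb{\tilde X_t}^p$. Hence $S$ is bounded and c\`adl\`ag, and it jumps only at Poisson times. As $\eps\to0$, we have $S_t\to\hat w_t$ for every $t\in[\tau,\varsigma]$, with $|S_t|\le C\sup_s\jb{X_s}^p\in L^2$.

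\medskip\noindent\textbf{Step 2: There is no contact before $\tau_2$.}
Put
\[
\Xi^\eps_t=S_t+\int_\tau^t\big[f(s,X_s,u_s,S_s,m')+\delta\big]ds-\int_\tau^tm'\cdot dN_s .
\]
Apply Lemma \ref{lem:tools}(i) on $[\tau_1,\tau_2]$, with driver $s_\Theta$ and obstacle $\Xi^\eps$. By \eqref{girs}, the solution $Y$ is a supermartingale under every $\E^\theta$. Let $\tau^*$ be the first time at or after $\tau_1$ at which $Y=\Xi^\eps$. Suppose that $\Omega_0=\{\tau^*<\tau_2\}$ has positive probability. Define
\begin{align*}
\hat\tau&=\tau_2\wedge\inf\{t\ge\tau^*:|\Xi^\eps_t-\Xi^\eps_{\tau^*}|\ge\delta/(4L)\},\\
\psi_t&=S_{\tau^*}-\int_{\tau^*}^{t\wedge\hat\tau}\big[f(s,X_s,u_s,S_s,m')+\delta\big]ds+\int_{\tau^*}^{t\wedge\hat\tau}m'\cdot dN_s .
\end{align*}
On $[\tau^*,\hat\tau]$ we have $\psi_t-S_t=\Xi^\eps_{\tau^*}-\Xi^\eps_t$. The jumps of $\psi$ are bounded, so $\psi$ is bounded and $\varphi=P+\psi$ is a test field starting at $\tau^*$. On the same interval,
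\[
\inf_x(\varphi-w)(t,x)=\psi_t-S_t\ge Y_{\tau^*}-Y_t .
\]
Thus $\varphi$ touches $w$ from above on $\Omega_0$ at $(\tau^*,\xi^*)$, where $\xi^*$ is a measurable maximizer for $S_{\tau^*}$.

For a.e.\ $t\in(\tau^*,\hat\tau)$ and every $x$, the choices in Step 1 give
\begin{align*}
R^\varphi\ge R^{\varphi,u_t}
&=\delta+f(t,X_t,u_t,S_t,m')-f(t,x,u_t,P+\psi_t,m'+\cM^{u_t}P)-\cA^{u_t}P\\
&\ge\delta-L|\psi_t-S_t|-\delta/8-\delta/8\ \ge\ \delta/2 .
\end{align*}
Since $R^\varphi(\cdot,\xi^*)$ is bounded, it follows that, for a.e.\ $s$,
\[
\E_{\tau^*}R^\varphi(\tau^*+s,\xi^*)\ge\delta/2-C\,\PP_{\tau^*}(\hat\tau\le\tau^*+s).
\]
The last probability decreases to zero on $\Omega_0$ as $s\downarrow0$. So \eqref{viol} holds, with a smaller constant, on a subset of positive probability. This contradicts the subsolution property.

Therefore $\tau^*=\tau_2$, and the continuous reflecting process is constant on $[\tau_1,\tau_2]$. Hence $\Xi^\eps_{\tau_1}\le Y_{\tau_1}=\mathcal E_{\tau_1,\tau_2}[\Xi^\eps_{\tau_2}]$. Letting $\eps\to0$ and then $\delta\to0$ proves \eqref{subm}.

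\medskip\noindent\textbf{Step 3: Optimization over $m'$.}
By \eqref{subm} and Lemma \ref{lem:tools}(ii), $\hat w$ is a special semimartingale $d\hat w=d\Lambda+m\cdot dN$ with the stated integrability. This decomposition does not depend on $m'$. The martingale integrand of $\Xi$ is $m-m'$, so the same lemma yields
\[
d\Lambda_t\ge-\big[f(t,X_t,u_t,\hat w_t,m')+s_\Theta(m_t-m')\big]dt .
\]
In particular, the singular part of $d\Lambda$ is nonnegative. Letting $m'$ run through a countable dense set shows that the density of its absolutely continuous part is at least $-f_\Theta$. This is \eqref{char}.

\medskip\noindent\textbf{Part II: Sufficiency.} Suppose that $\varphi$ touches $w$ from above and that \eqref{viol} holds. Using a countable dense subset of $U$, choose a control with $R^{\varphi,u_t}(t,\xi)\ge R^\varphi(t,\xi)-\delta/2$ for $t>\tau$. Put
\[
\Delta_t=(\varphi-w)(t,X_t),\qquad m'_t=\cM^{u_t}\varphi(t,X_{t-}),\qquad\theta_t=\vartheta(m_t-m'_t).
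\]
By \eqref{IW}, \eqref{char}, and \eqref{relax},
\[
d\Delta_t\le\big[-R^{\varphi,u_t}(t,X_t)+L|\Delta_t|+(\theta_t,m_t-m'_t)\big]dt-(m_t-m'_t)\cdot dN_t .
\]
On $\Omega_0$ we have $\Delta_\tau=0$. Since $\Delta\in\mathcal S^2$ is right-continuous, $\E^\theta_\tau\sup_{\tau\le t\le\tau+\ell}|\Delta_t|\to0$ there. Tangency, \eqref{girs}, and Lemma \ref{lem:short} now give
\[
0\le\E^\theta_\tau\Delta_{\tau_\ell}\le-\delta\ell/2+o(\ell)\qquad\text{on }\Omega_0,
\]
which is a contradiction.
\end{proof}

\begin{corollary}\label{cor:max}
Let $\Theta$ be a bounded kernel set.
\begin{enumerate}
\item[(i)] Every $\Theta$-subsolution satisfies $w\le V$. If $U$ is a singleton, every $\Theta$-solution equals $V$.
\item[(ii)] If $f_\Theta(t,0,u,0,0)$ is bounded, then the value function $V_\Theta$ for the generator $f_\Theta$ is the greatest $\Theta$-subsolution of \eqref{hjb}.
\item[(iii)] If $f_\Theta=-\infty$ on a set of positive $dt\otimes\PP$-measure, then \eqref{hjb} has no $\Theta$-subsolution.
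\item[(iv)] All bounded kernel sets containing $\Theta_f$ have the same subsolutions.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $f_\Theta\le f$, \eqref{char} and Lemma \ref{lem:tools}(ii) give $w(\tau,\xi)\le G^u_{\tau,T}[h(X_T)]$ for every $u$. Hence $w\le V$. If $U$ is a singleton and $w$ is a supersolution, then $-w$ is a subsolution for the data $-f(t,x,u,-y,-m)$ and $-h$. These data satisfy Assumption \ref{ass} and have value $-V$. This proves (i).

In (ii), $f_\Theta$ satisfies Assumption \ref{ass}, and the same argument gives $w\le V_\Theta$. By \eqref{dpp} and Lemma \ref{lem:tools}(ii), $V_\Theta$ itself satisfies \eqref{char}. Part (iii) holds because the density of the absolutely continuous part of $d\Lambda$ is finite almost everywhere. In (iv), $f_\Theta=f$.
\end{proof}

For the linear expectation, $f_{\{0\}}=\inf_mf$. Thus if $f=\sin z_1$ and $h=0$, the value is $0$ while the greatest subsolution is $t-T$. If $f$ is a nonzero linear function of $m$, there is no subsolution for any $(U,b,\sigma,g,h)$. The same happens for $f=-L|z|$ when $\Theta=\{(a,0):|a|\le L'\}$ with $L'<L$.

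\subsection{Existence When the Slopes Are Included}

\begin{theorem}\label{thm:exist}
If $\Theta$ is a kernel set containing $\Theta_f$, then $V$ is a $\Theta$-solution.
\end{theorem}

\begin{proof}
It suffices to take $\Theta=\Theta_f$. Then $f_\Theta=f$, and $V$ is a subsolution by Corollary \ref{cor:max}(ii).

Suppose that $\varphi$ touches $V$ from below and that \eqref{viol} holds for $-R^\varphi$. For a control $u$, let $(Y,m)$ solve the cost BSDE on $[\tau,\tau_\ell]$ with terminal value $V(\tau_\ell,X_{\tau_\ell})$. Put
\[
\Delta_t=Y_t-\varphi(t,X_t),\qquad m'_t=\cM^{u_t}\varphi(t,X_{t-}),\qquad\theta_t=\vartheta(m'_t-m_t).
\]
By \eqref{IW} and \eqref{dom},
\[
d\Delta_t\le\big[R^{\varphi,u_t}(t,X_t)+L|\Delta_t|+(\theta_t,m'_t-m_t)\big]dt-(m'_t-m_t)\cdot dN_t .
\]
Compare both $Y$ and $\varphi(t,X_t)$ with the constant $V(\tau,\xi)$, which equals $\varphi(\tau,\xi)$ on $\Omega_0$. BSDE stability, \eqref{fwd}, and \eqref{IW} give, on $\Omega_0$,
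\[
\E_\tau\sup_{\tau\le t\le\tau_\ell}|\Delta_t|^2\le C\big(\ell+\E_\tau|V(\tau_\ell,\xi)-V(\tau,\xi)|^2\big).
\]
The right side does not depend on $u$ and tends to zero. Since $R^{\varphi,u}\le R^\varphi$, tangency and Lemma \ref{lem:short} yield
\[
0\le\E^\theta_\tau\Delta_{\tau_\ell}\le\Delta_\tau-\delta\ell+o(\ell)\qquad\text{on }\Omega_0,
\]
with an error independent of $u$. But $\essinf_u\Delta_\tau=0$ on $\Omega_0$ by \eqref{dpp}. This is a contradiction.
\end{proof}

\subsection{The Lower Bound on the Kernel Set}

\begin{theorem}\label{thm:lower}
Let $f=f(y,m)$ be deterministic and independent of $(t,x,u)$. Let $\Theta$ be a kernel set with $\Theta_f\not\subset\Theta$. There is a bounded terminal cost $h$, constant in $x$, with the following properties.
\begin{enumerate}
\item[(i)] For every $(U,b,\sigma,g)$, a global test field shows that $V$ is not a $\Theta$-subsolution.
\item[(ii)] If $\Theta$ is bounded and $U$ is a singleton, then \eqref{hjb} has no $\Theta$-solution.
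\end{enumerate}
\end{theorem}

\begin{proof}
Since \eqref{dom} fails, there are $y_0,m_0,m_1$ with
\[
\delta_0:=f(y_0,m_0)-f(y_0,m_1)-s_\Theta(m_0-m_1)>0 .
\]
Both $f$ and $s_\Theta$ are Lipschitz in the jump component, so we may take the jump components of $m_0$ and $m_1$ bounded. Let $\varsigma$ be the minimum of $T$, the first Poisson time, and the first time at which $|W|=1$. Solve the forward equation
\[
dY_t=-f(Y_t,m_0\one_{\{t\le\varsigma\}})dt+\one_{\{t\le\varsigma\}}m_0\cdot dN_t,\qquad Y_0=y_0,
\]
and put $h=Y_T$. Then $Y$ is bounded, and $V(t,x)=Y_t$ by uniqueness for BSDEs. The process
\[
\varphi_t=Y_t+\int_0^{t\wedge\varsigma}(m_1-m_0)\cdot dN_s+(t\wedge\varsigma)\,s_\Theta(m_0-m_1)
\]
is a global test field. By \eqref{girs}, it touches $V$ from above at time zero. Its residual is bounded, and for $t<\varsigma$ it equals
\[
f(Y_t,m_0)-s_\Theta(m_0-m_1)-f(\varphi_t,m_1),
\]
which tends to $\delta_0$ as $t\downarrow0$. This proves (i). Part (ii) follows from (i) and Corollary \ref{cor:max}(i).
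\end{proof}

\begin{remark}\label{rem:ex}
For $\Theta=\{0\}$, the hypothesis says only that $f$ is not constant in $m$. The test field above belongs to $\mathcal T^p$. Its residual is bounded, is independent of $x$, and has a positive limit at time zero, so the sequential inequality of \cite[Definition 5.4]{LM} fails as well. Thus \cite[Theorem 5.7]{LM} fails for every deterministic generator $f(y,m)$ of the form considered there that depends on $m$.
\end{remark}

\section{Non-Uniqueness and the Exact Range}

\subsection{The Upper Bound on the Kernel Set}

\begin{theorem}\label{thm:flex}
Let $\Theta$ be an unbounded kernel set, and let $v\in\cQ$ satisfy $v(T,\cdot)=h$. There are fields $w^\eps\in\cQ$, continuous in time, with the following properties.
\begin{enumerate}
\item[(i)] $w^\eps=v$ at times $0$ and $T$. For each $t$, $w^\eps(t,\cdot)\to v(t,\cdot)$ locally uniformly a.s.\ as $\eps\to0$.
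\item[(ii)] No test field touches $w^\eps$ from above or from below.
\end{enumerate}
Consequently, $w^\eps$ is a $\Theta$-solution of every equation \eqref{hjb} with terminal cost $h$. The same is true for almost sure tangency.
\end{theorem}

\begin{proof}
\textbf{Step 1: A ray of kernels.} Fix $\theta^0=(a^0,c^0)\in\Theta$. The jump components in $\Theta$ are bounded, so there are $\theta^j\in\Theta$ with $\|\theta^j\|\to\infty$ and $\theta^j/\|\theta^j\|\to(a,0)$, where $|a|=1$. Since $\Theta$ is closed and convex, $\theta^0+\lambda(a,0)\in\Theta$ for all $\lambda\ge0$.

\medskip\noindent\textbf{Step 2: A volatility that is unbounded near every time.} For $k\ge1$, let
\[
D_k=16^{-k}\mathbb Z+[0,64^{-k}),\qquad D'_k=D_k\setminus\bigcup_{j>k}D_j .
\]
An interval of length $64^{-k}$ meets $D_j$ in measure at most $4^{-j}64^{-k}+64^{-j}$. The sum of these numbers over $j>k$ is less than $\frac12 64^{-k}$. The set $D'_k$ has period $16^{-k}$. It therefore meets every interval of length $16^{-k}$ in the same measure $d_k$, and $d_k\ge\frac12 64^{-k}$.

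Put $q=\sum_k(-1)^kk\one_{D'_k}$. The sets $D'_k$ are disjoint and $\sum k^24^{-k}<\infty$, so $q\in L^2(0,T)$. Let
\[
dM_t=q(t)(1-M_t^2)^+\,a\cdot(dW_t-a^0dt),\qquad M_0=0 .
\]
This equation has a continuous strong solution. We have $|M|<1$ on $[0,T]$, because $1+M$ and $1-M$ are stochastic exponentials.

\medskip\noindent\textbf{Step 3: The fields.} Let $\ell(t)=\min(\eps,T-t)$, and define
\[
v^\eps(t,x)=\int_0^1v\big((t-r\ell(t))\vee0,x\big)dr,\qquad w^\eps(t,x)=v^\eps(t,x)+\eps(T-t)M_t .
\]
On $[0,T)$, $v^\eps$ is locally Lipschitz in time, with $|\partial_tv^\eps|\le C\jb x^p/\ell(t)$. A fixed time is a.s.\ not a Poisson time. This gives continuity at $T$ and property (i).

\medskip\noindent\textbf{Step 4: Tangency is impossible.} Suppose that $\varphi$ touches $w^\eps$ from above at $(\tau,\xi)$ on $\Omega_0$. After shrinking $\Omega_0$ and $\hat\tau$, both $T-t$ and $1-M_t^2$ exceed a positive constant for $t\in[\tau,\hat\tau]$ on $\Omega_0$. There, $S_t=(\varphi-w^\eps)(t,\xi)$ satisfies
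\[
dS_t=\alpha'_tdt+m_t\cdot dN_t-\eps(T-t)dM_t
\]
with bounded $\alpha'$ and $m$. Put $I_k=D'_k\cap(\tau,\tau+16^{-k}]$, and use the $\Theta$-kernel
\[
\theta_t=\theta^0+d_k^{-1/2}\one_{I_k}(t)\,(a,0).
\]
Under $\E^\theta$, the drift of $M$ is $(-1)^kk\,(1-M^2)\,d_k^{-1/2}\one_{I_k}$. For large even $k$, the drift of $S$ is therefore at most $C-d_k^{-1/2}\one_{I_k}$, with $C$ independent of $k$. Tangency gives
\[
0\le\E^\theta_\tau S_{\hat\tau\wedge(\tau+16^{-k})}\le C16^{-k}-d_k^{1/2}\,\E^\theta_\tau\one_{\{\hat\tau>\tau+16^{-k}\}}\qquad\text{on }\Omega_0 .
\]
We have $\int_\tau^T\|\theta_t\|^2dt\le2T\|\theta^0\|^2+2$. By \eqref{girs} and the Cauchy--Schwarz inequality, the last conditional expectation tends to $1$ on $\Omega_0$. Since $d_k^{1/2}\ge8^{-k}/\sqrt2$, this is a contradiction.

Touching from below is excluded in the same way, using $-S$ and odd $k$. Almost sure tangency implies touching, so it is excluded too.
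\end{proof}

\begin{theorem}\label{thm:main}
Let $f=f(y,m)$ be deterministic and independent of $(t,x,u)$, and let $\Theta$ be a kernel set. With all data subject to Assumption \ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(a)] For all $(U,b,\sigma,g,h)$, the value function is a $\Theta$-solution and the greatest $\Theta$-subsolution.
\item[(b)] For all $(U,b,\sigma,g,h)$ with $U$ a singleton, \eqref{hjb} has exactly one $\Theta$-solution.
\item[(c)] $\Theta$ is bounded and contains $\Theta_f$.
\end{enumerate}
Condition (c) implies (a) and (b) for every generator satisfying Assumption \ref{ass}.
\end{theorem}

\begin{proof}
Theorem \ref{thm:exist} and Corollary \ref{cor:max}(i) show that (c) implies (a) and (b). If $\Theta$ is unbounded, apply Theorem \ref{thm:flex} to $v=V+\lambda(T-t)$. This gives a solution with initial value $V(0,\cdot)+\lambda T$ for every real $\lambda$, so (a) and (b) fail. If $\Theta$ is bounded and $\Theta_f\not\subset\Theta$, they fail by Theorem \ref{thm:lower}.
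\end{proof}

\subsection{Non-Uniqueness for Global Test Fields}

For additive costs, the linear expectation satisfies condition (c). We now show that uniqueness is nevertheless lost if only global test fields are allowed.

\begin{theorem}\label{thm:cantor}
Let $f$ be independent of $(y,m)$, let $\Theta=\{0\}$, and allow only global test fields in Definition \ref{def:sol}. There is a continuous supermartingale $\zeta$ with values in $[0,1]$, with $\zeta_0=1/2$ and $\zeta_T=0$, such that $V+\lambda\zeta$ is a solution of \eqref{hjb} for every $\lambda\in\R$.
\end{theorem}

Let $\mathsf C\subset[1,2]$ be the Cantor set obtained by repeatedly keeping the two outer quarters. Let $\mathsf c:[0,3]\to[0,1]$ be its Cantor function, equal to $0$ on $[0,1]$ and to $1$ on $[2,3]$. For a Brownian motion $B$ and one of the $2^k$ intervals $I=[a,a+4^{-k}]$ of generation $k$, put
\[
Q_I=\{B_s-B_a+\mathsf c(s)-\mathsf c(a):s\in\mathsf C\cap I\},\qquad Q=Q_{[1,2]} .
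\]
Both $B$ and $\mathsf c$ scale by $2^{-k}$, so $Q_I$ has the law of $2^{-k}Q$. The next lemma, in which $|\cdot|$ denotes Lebesgue measure, is proved in the Appendix.

\begin{lemma}\label{lem:null}
The function $\mathsf v(r)=\E\,|Q+[-r,r]|$ tends to zero as $r\downarrow0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cantor}]
\textbf{Step 1: Choice of scales.} Choose $r_k>0$ with $2^k\mathsf v(2^kr_k)\to0$. For a field $v$, let $\osc_r(v,\ell)$ be the supremum of $|v(t,x)-v(s,x)|$ over $|x|\le r$ and $s\le t\le s+\ell$ such that $(s,t]$ contains no Poisson time. Since $V\in\cQ$, we can choose $\ell_k\downarrow0$ with
\[
\ell_1\le T/4,\qquad\ell_k^{1/4}\le r_k,\qquad\PP\big(\osc_k(V,\ell_k)>r_k/k\big)\le1/k .
\]
Let $\varphi$ be a global test field. Between Poisson times its drift is bounded, locally in $x$, and so are $\beta$ and $D\beta$. By Kolmogorov's criterion, $\int_0^t\beta(s,x)\cdot dW_s$ is locally H\"older continuous of order $1/3$ in $(t,x)$. Hence, for every $r$,
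\begin{equation}\label{osc}
r_k^{-1}\osc_r(\varphi-V,\ell_k)\to0\quad\text{in probability.}
\end{equation}

\medskip\noindent\textbf{Step 2: A clock that runs fast near $\mathsf C$.} Choose a probability density $q$ on $[0,3]$ that is positive off $\mathsf C$ and satisfies $q\le\ell_k/T$ within distance $4^{-k}$ of $\mathsf C$, for every $k\ge1$. Put $t_j=T(1-2^{-j})$. Let $\kappa_j:[t_j,t_{j+1}]\to[0,3]$ be the inverse of
\[
s\mapsto t_j+(t_{j+1}-t_j)\int_0^sq(s')\,ds' .
\]
It is absolutely continuous because $q>0$ almost everywhere. The formula $B^j_{\kappa_j(t)}=\int_{t_j}^t(\kappa_j')^{1/2}dW^1$ defines a Brownian motion $B^j$ in the time-changed filtration. The set $\mathsf C_j=\kappa_j^{-1}(\mathsf C)$ is compact and Lebesgue null. For each interval $I=[a,a+4^{-k}]$ of generation $k\ge1$, the interval $\kappa_j^{-1}([a-4^{-k},a+4^{-k}])$ has length at most $\ell_k$.

\medskip\noindent\textbf{Step 3: The process $\zeta$.} Let $\eta^j_t$ be the process $(B^j+\mathsf c)(\kappa_j(t))$, stopped when its absolute value reaches $1$. Its terminal value $\eta_j$ is independent of $\F_{t_j}$, and its law does not depend on $j$. By optional stopping, $\bar\eta=\E\eta_j$ is the mean of the stopped Cantor function, so $\bar\eta\in(0,1]$. Put $\eps=\bar\eta/4$ and $\zeta_0=1/2$, and define
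\[
\zeta_t=\zeta_{t_j}-a_j\eta^j_t\quad\text{on }[t_j,t_{j+1}],\qquad a_j=\eps\,\zeta_{t_j}(1-\zeta_{t_j}).
\]
Then $0<\zeta_t<1$ and $\zeta_t\le2\zeta_{t_j}$ on this interval. The ratios $o_j=\zeta_{t_j}/(1-\zeta_{t_j})$ satisfy
\[
\frac{o_{j+1}}{o_j}=1-\frac{\eps\eta_j}{1+\eps\zeta_{t_j}\eta_j}\le1-\eps\eta_j+2\eps^2 .
\]
Thus $\E o_j\le(1-2\eps^2)^j$, and $\zeta_t\to0$ a.s.\ as $t\uparrow T$. With $\zeta_T=0$, the process $\zeta$ is a continuous supermartingale.

\medskip\noindent\textbf{Step 4: Test fields miss the Cantor times.} Fix $\lambda\ne0$, $r>0$, $j$, and a global test field $\varphi$. Put
\[
\Phi_t=a_j^{-1}\Big(\zeta_{t_j}-\lambda^{-1}\min_{|x|\le r}(\varphi-V)(t,x)\Big),\qquad t\in[t_j,t_{j+1}].
\]
We claim that, almost surely,
\begin{equation}\label{miss}
(B^j+\mathsf c)(\kappa_j(t))\ne\Phi_t\qquad\text{for all }t\in\mathsf C_j .
\end{equation}
For $I=[a,a+4^{-k}]$ of generation $k$, let $t_I=\kappa_j^{-1}(a-4^{-k})$. Let $\Omega_k$ be the event that $|\Phi_t-\Phi_{t_I}|\le r_k$ for all such $I$ and all $t\in\kappa_j^{-1}(I)$. The Poisson times a.s.\ lie at a positive distance from $\mathsf C_j$. Together with \eqref{osc}, this shows that $\PP(\Omega_k)\to1$.

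If \eqref{miss} fails on $\Omega_k$, then for some $I$,
\[
B^j_a-B^j_{a-4^{-k}}\ \in\ \Phi_{t_I}-B^j_{a-4^{-k}}-\mathsf c(a)-Q_I+[-r_k,r_k],
\]
where $Q_I$ is formed from $B^j$. The increment on the left is independent of the pair $(\F_{t_I},Q_I)$, and its density is at most $2^k$. The set on the right has expected measure $2^{-k}\mathsf v(2^kr_k)$. Summing over the $2^k$ intervals, we find that \eqref{miss} fails with probability at most
\[
\PP(\Omega_k^c)+2^k\mathsf v(2^kr_k).
\]
This tends to zero, which proves the claim. The same argument applies with $\max$ in place of $\min$.

\medskip\noindent\textbf{Step 5: Conclusion.} By Theorem \ref{thm:exist}, $V$ is a $\{0\}$-solution with respect to all test fields, so let $\lambda\neq0$. Suppose that a global test field $\varphi$ touches $V+\lambda\zeta$ from above at $(\tau,\xi)$ on $\Omega_0$, and that \eqref{viol} holds. After shrinking $\Omega_0$, we have $\tau\in[t_j,t_{j+1})$ there for a fixed $j$. Taking $\tau'=\tau$ in Definition \ref{def:touch} gives, for $r\ge\|\xi\|_\infty$,
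\[
\lambda\zeta_\tau=\min_{|x|\le r}(\varphi-V)(\tau,x),\qquad\text{that is,}\qquad\eta^j_\tau=\Phi_\tau .
\]
By \eqref{miss}, a.s.\ on $\Omega_0$ either $\tau\notin\mathsf C_j$ or $\eta^j$ has already been stopped. In both cases $\zeta$ is a bounded martingale on $[\tau,\tau'']$, for some $\F_\tau$-measurable $\tau''>\tau$. Hence the test field $\varphi-\lambda\zeta_\tau$, which starts at $\tau$, touches $V$ from above. It has the same residual as $\varphi$, because $f$ does not depend on $y$. This contradicts Theorem \ref{thm:exist}. The supersolution property follows in the same way, with $\max$ in place of $\min$.
\end{proof}

\begin{remark}\label{rem:un}
Take $b=\sigma=g=f=h=0$, so that $\sigma$ is deterministic, $V=0$, and $R^\varphi=\alpha$. Steps 1--4 use only the bounds that define $\mathcal T^p$. If $\varphi\in\mathcal T^p$ touches $\lambda\zeta$ from above, the martingale property in Step 5 gives directly
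\[
\E_\tau\int_\tau^{\hat\tau\wedge\tau''\wedge(\tau+\ell)}\alpha(t,\xi)\,dt\le0,
\qquad\text{hence}\qquad
\limsup_{\ell\downarrow0}\frac1\ell\int_0^\ell\E_\tau\alpha(\tau+s,\xi)\,ds\le0 .
\]
Measurable selection then provides the sequence required by \cite[Definition 5.4]{LM}, with $x_n=\xi$. Touching from below is symmetric. So all the bounded continuous fields $\lambda\zeta$ are solutions in the sense of that paper, and \cite[Theorem 5.14]{LM} fails.
\end{remark}

\appendix
\section{The Range of Brownian Motion with the Critical Cantor Drift}

\begin{proof}[Proof of Lemma \ref{lem:null}]
This is the critical case studied in \cite{ABPR}; we give a direct argument. The set $Q$ is compact and its diameter is integrable. By dominated convergence, it suffices to show that $|Q|=0$ a.s.

Let $I_1=[1,5/4]$ and $I_2=[7/4,2]$. Then
\[
Q=Q_{I_1}\cup(Q_{I_2}+Z),\qquad Z=B_{7/4}-B_1+\tfrac12 .
\]
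Each of the two sets has expected measure $\frac12\E|Q|$, so $|Q_{I_1}\cap(Q_{I_2}+Z)|=0$ a.s. Given the increments of $B$ on $I_1$ and $I_2$, the variable $Z$ has a strictly positive density. Therefore
\[
0=\int_\R|Q_{I_1}\cap(Q_{I_2}+z)|\,dz=|Q_{I_1}|\,|Q_{I_2}|\qquad\text{a.s.}
\]
The two factors are independent. Taking expectations gives $(\frac12\E|Q|)^2=0$.
\end{proof}

\end{document}
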